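\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oinf}{\mathcal{O}_\infty}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}

\title{Near-Maximal Invariant Sets of Optimal Size for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear inequalities are needed to describe a safe, positively invariant set of distributions for a Markov chain with $n$ states. The maximal invariant set can need arbitrarily many, even for $n=4$, if the chain mixes slowly. We show that the dependence on mixing disappears when the set only has to contain the initial distributions that are safe with a margin $\eps$. For small $\eps$, the worst-case number of inequalities per safety constraint is $\Theta(n/\eps)$ for reversible chains and $\Theta(n^2/\eps)$ for lazy chains. For arbitrary chains it is Landau's function $e^{(1+o(1))\sqrt{n\log n}}$, up to a factor polynomial in $n$ and $1/\eps$. The sets are explicit and exactly invariant. We illustrate the construction on a swarm subject to a density upper bound.
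\end{abstract}

\section{Introduction}

\subsection{Background}

An invariant polytope proves that a system is safe for all time, and its number of facets determines the cost of storing and using that proof. Gilbert and Tan \cite{gilbert} compute the largest safe invariant set of a stable linear system by imposing the constraints at times $0,\dots,t^*$. Janak and A\c{c}\i{}kme\c{s}e \cite{janak} carry this method over to the distribution of a Markov chain. They prove termination for ergodic chains with a strictly safe steady state. Since their estimate of $t^*$ grows as mixing slows, they design reversible chains that mix as quickly as the transition graph allows.

The later bounds on $t^*$ of Ossareh and Kolmanovsky \cite{ossareh} also grow as the dynamics slow down, as any bound on $t^*$ must. Deleting nearly redundant inequalities gives smaller descriptions, but may destroy invariance \cite{governor}. Akshay et al.\ \cite{akshay} search for invariant sets of distributions with a number of inequalities supplied as an input. Invariant polytopes also underlie positive realization theory, where size bounds depend on the locations of the poles \cite{benvenuti,czaja}. For general linear systems this is unavoidable. A damped rotation through an irrational multiple of $\pi$ needs polygons with more and more sides as the damping vanishes \cite{dmitriev,benvenuti}.

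In this paper, we show that every Markov chain has an invariant approximation of its maximal invariant set whose size does not depend on the transition probabilities. We also prove lower bounds that apply to all such polytopes, however they are constructed.

The construction combines the Euler approximating system \cite{blanchini} with cumulative constraint tightening \cite{chisci}. To count its inequalities we need auxiliary estimates on how fast a distribution can move. These are in the spirit of the hitting time bounds of Norris, Peres and Zhai \cite{norris}, where reversibility also improves the power of $n$. For the lower bounds we regard an invariant polytope as a second Markov chain, following \cite{dmitriev,ocinneide}. That chain must keep time accurately, which requires many states, a principle familiar from Aldous and Shepp \cite{aldous}.

\subsection{Notation}

We write $\one$ for the all-ones vector, $\Delta$ for the probability simplex in $\mathbb{R}^n$, and $\mathcal{P}(H,h)=\{x\mid Hx\le h\}$. Inequalities, absolute values and products of vectors are taken entry by entry. The symbol $\|\cdot\|$ denotes the $1$-norm and its induced matrix norm. A \textit{Markov matrix} satisfies $M\ge0$ and $\one^\top M=\one^\top$, and we set $L=M-I$. It is \textit{lazy} if $M_{ii}\ge1/2$ for all $i$, \textit{reversible} if $M\,\mathrm{diag}(v)$ is symmetric for some $v>0$, and \textit{convergent} if $M^\infty=\lim_t M^t$ exists. Landau's function $\Lambda(n)$ is the largest order of a permutation of $n$ objects, and $\log\Lambda(n)\sim\sqrt{n\log n}$ \cite{landau}. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

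\section{Problem Formulation}

The distribution evolves by $x[t+1]=Mx[t]$ and must obey $m$ constraints $Gx[t]\le g$. We scale the rows so that the entries of $G$ lie in $[-1,1]$. For $\eps\ge0$, put $\cX_\eps=\Delta\cap\mathcal{P}(G,g-\eps\one)$. The maximal invariant subset of $\cX_\eps$ is
\[
\Oinf(M,\cX_\eps)=\{x\mid M^tx\in\cX_\eps\ \text{for all }t\ge0\}.
\]
A polytope $\cI$ is an \textit{$\eps$-certificate} if
\[
M\cI\subseteq\cI\quad\text{and}\quad
\Oinf(M,\cX_\eps)\subseteq\cI\subseteq\cX_0 .
\]
Thus every point of $\cI$ is safe forever, and $\cI$ contains every point that is safe with margin $\eps$. The \textit{size} of $\cI$ is the least number of rows of $H$ in a representation $\cI=\Delta\cap\mathcal{P}(H,h)$. The question is how large an $\eps$-certificate has to be.

\begin{theorem}\label{main}
Let $n\ge4$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Every reversible chain has an $\eps$-certificate of size at most $Cm(n/\eps+n^{3/2}/\sqrt{\eps})$. If $\eps\le c$, some reversible chain requires size at least $cn/\eps$.
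\item[(b)] Every lazy chain has an $\eps$-certificate of size at most $Cmn^2/\eps$. If $\eps\le c/n^2$, some lazy chain requires size at least $cn^2/\eps$.
\item[(c)] Every chain has an $\eps$-certificate of size at most $Cmn^{34}\Lambda(n)/\eps$. If $\eps\le1/(4n)$, some chain requires size at least $\Lambda(n)$.
\end{enumerate}
The upper bounds hold for all $(G,g)$. The lower bounds hold with $m=1$ and an ergodic chain whose steady state is strictly safe.
\end{theorem}

For one constraint, the bounds in (a) match when $\eps\le c/n$, and those in (b) match when $\eps\le c/n^2$. The upper bounds are proved in Sections \ref{construction} and \ref{upper}, and the lower bounds in Section \ref{lower}.

\section{Invariant Set Construction}\label{construction}

\subsection{Conceptual Algorithm}

We impose the constraints only at selected times, and tighten each one slightly more than the last. After one transition, each inequality then follows from a convex combination of itself and its successor.

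\begin{lemma}\label{invariance}
Let $M$ be convergent. Take times $0=t_0<\dots<t_N=\infty$, weights $s_i\ge1$, and matrices $B_i$ with $B_0=I$, $B_N=M^\infty$ and $\|B_i-M^{t_i}\|\le\eps'$. For $i<N$, let $\eta_i$ be the largest absolute entry of $G(B_{i+1}-B_i(I+s_iL))$, and put $\eps_i=\sum_{l<i}\eta_l$. Then
\begin{equation}\label{set}
\cI=\{x\in\Delta\mid GB_ix\le g-\eps_i\one,\ 0\le i\le N\}
\end{equation}
is an $\eps$-certificate for every $\eps\ge\eps_N+\eps'$.
\end{lemma}
\begin{proof}
Write $M=(1-s_i^{-1})I+s_i^{-1}(I+s_iL)$. For $x\in\cI$ and $i<N$,
\[
GB_i(I+s_iL)x\le GB_{i+1}x+\eta_i\one\le g-\eps_i\one,
\]
so $GB_iMx\le g-\eps_i\one$. The last inequality of \eqref{set} is preserved because $B_NM=B_N$, and the first gives $\cI\subseteq\cX_0$. Finally, if $x\in\Oinf(M,\cX_\eps)$, then $GB_ix\le g-(\eps-\eps')\one$ for every $i$, so $x\in\cI$.
\end{proof}

We will use the bound $\eta_i\le\|B_{i+1}-B_i(I+s_iL)\|$. Chains that do not converge are handled by passing to a power.

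\begin{lemma}\label{power}
If $M^p$ has an $\eps$-certificate $\cI'$ of size $N$, then $M$ has one of size at most $pN$.
\end{lemma}
\begin{proof}
Take $\{x\in\Delta\mid M^rx\in\cI',\ 0\le r<p\}$. This subset of $\cI'$ is invariant because $M^p\cI'\subseteq\cI'$. It contains $\Oinf(M,\cX_\eps)$, since that set is $M$-invariant and lies in $\Oinf(M^p,\cX_\eps)\subseteq\cI'$.
\end{proof}

\subsection{Selection of the Sampling Times}

Let $M$ be convergent, and define
\begin{gather*}
F(t)=\|M^tL\|,\qquad \omega_j=F(4^j),\\
\kappa_j=4^j\omega_j,\qquad K_\alpha=\sum_{j\ge0}\kappa_j^\alpha .
\end{gather*}
The speed $F$ is nonincreasing, at most $2$, and decays geometrically, so $K_\alpha<\infty$ for $\alpha>0$. We call the interval $[4^{j+1},4^{j+2})$ \textit{block $j$}. It has $12\cdot4^j$ integer points, and submultiplicativity gives
\begin{equation}\label{deriv}
\|M^tL^d\|\le\omega_j^d\qquad(t\ge4^{j+1},\ 1\le d\le4).
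\end{equation}

\begin{lemma}\label{roots}
$K_{1/2}+K_{1/4}\le C(1+K_1)$.
\end{lemma}
\begin{proof}
Summing $M^tL^2$ over block $j$ gives $\omega_{j+1}\le\omega_{j+2}+12\cdot4^j\omega_j^2$, that is, $\kappa_{j+1}\le\kappa_{j+2}/4+48\kappa_j^2$. For $0<\alpha\le1$ it follows that
\[
K_\alpha\le2^\alpha+4^{-\alpha}K_\alpha+48^\alpha K_{2\alpha}.
\]
Apply this with $\alpha=1/2$ and then with $\alpha=1/4$.
\end{proof}

Algorithm \ref{alg} samples the blocks in which the distribution can move appreciably and jumps over the others.

\begin{algorithm}
\caption{Sampling times $t_i$ and weights $s_i$}\label{alg}
\begin{algorithmic}
\Require an index $j_0$, a threshold $\theta>0$, numbers $\nu_j\ge1$
\State Take steps of length and weight $1$ up to time $4^{j_0+1}$.
\State Mark block $j\ge j_0$ as \textit{active} if $\kappa_j\ge\theta$.
\For{each active block $j$}
\State $s\gets$ largest power of $2$ not above $\max(1,4^j/\nu_j)$
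\State Cross the block in steps of length and weight $s$.
\EndFor
\State Cross each maximal run of inactive blocks $j\ge j_0$ in one jump of weight $1$. The last jump ends at $t_N=\infty$.
\end{algorithmic}
\end{algorithm}

An active block has at most $24\nu_j$ steps, so
\begin{equation}\label{count}
N\le4^{j_0+1}+1+25\sum_{j\text{ active}}\nu_j .
\end{equation}
The weights in an active block satisfy
\begin{equation}\label{weights}
\sum_{t_i\in\text{block }j}\binom{s_i}{2}=6\cdot4^j(s-1)\le\frac{6\cdot16^j}{\nu_j}.
\end{equation}
The error of a step is governed by
\begin{equation}\label{taylor}
E_s:=M^s-I-sL=L^2\sum_{r=0}^{s-2}(s-1-r)M^r,
\end{equation}
where the coefficients add up to $\binom s2$.

\begin{proposition}\label{first}
For $0<\eps\le1$, a convergent chain has an $\eps$-certificate of size at most $Cm(1+K_1)^2/\eps$.
\end{proposition}
\begin{proof}
Let $\delta=\eps/(1+6K_1+12K_{1/2})$. Run Algorithm \ref{alg} with $j_0=0$, $\theta=\delta^2$ and $\nu_j=1+\kappa_j/\delta$, and take $B_i=M^{t_i}$. Unit steps have no error. By \eqref{deriv}, \eqref{weights} and \eqref{taylor}, an active block contributes at most $6\kappa_j^2/\nu_j\le6\delta\kappa_j$ to $\eps_N$.

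A jump has error at most $\|M^{t_{i+1}}-M^{t_i+1}\|$, which is bounded by the sum of $F(t)$ over the times crossed. Hence an inactive block contributes at most $12\kappa_j\le12\delta\kappa_j^{1/2}$, and $\eps_N\le\eps$.

There are at most $K_{1/2}/\delta$ active blocks, so the sum in \eqref{count} is at most $(K_{1/2}+K_1)/\delta$. Lemmas \ref{invariance} and \ref{roots} finish the proof.
\end{proof}

This construction adds up the errors from all time scales. Correcting the normals of the inequalities removes the leading part of that accumulation.

\begin{proposition}\label{second}
Let $M$ be convergent, and suppose that $K_1$, $4^{j_0}$ and $\sum_{j\ge j_0}\kappa_j^2$ are all at most $K$. For $0<\eps\le1$, there is an $\eps$-certificate of size at most $Cm(K/\eps+K^{3/2}/\sqrt\eps)$.
\end{proposition}
\begin{proof}
For $0<\delta\le1$, run Algorithm \ref{alg} with $\theta=\delta^4$ and
\[
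\nu_j=1+\delta^{-1}\Big(\kappa_j+\sum_{l\ge j}4^{j-l}\kappa_l^2\Big).
\]
At most $K_{1/4}/\delta$ blocks are active, so $N\le CK/\delta$. Take
\[
B_i=M^{t_i}(I-\sigma_iL^2),\qquad \sigma_i=\sum_{l<i}\binom{s_l}{2}.
\]
If $t_i$ lies in or before block $l\ge j_0$, then \eqref{weights} gives
\begin{equation}\label{sigma}
\sigma_i\omega_l^2\le\sum_{j=j_0}^{l}\frac{6\cdot16^{j-l}\kappa_l^2}{\nu_j}
\le6\delta\sum_{j\le l}4^{j-l}\le8\delta .
\end{equation}
Therefore $\|B_i-M^{t_i}\|\le8\delta$ for all $i$.

Unit steps again have no error. For a step of length $s\ge2$ in block $j$, the matrix $B_{i+1}-B_i(I+sL)$ equals
\[
M^{t_i}\Big[E_s-\tbinom s2L^2M^s\Big]-\sigma_iM^{t_i}L^2E_s .
\]
The bracket is $L^2\sum_r(s-1-r)(M^r-M^s)$. By \eqref{deriv}, the two terms have norms at most $\binom s2s\omega_j^3$ and $\binom s2\sigma_i\omega_j^4$. Since $s\omega_j\le\kappa_j/\nu_j\le\delta$, we get $\eta_i\le9\delta\binom s2\omega_j^2$. The whole block thus contributes at most $54\delta^2\kappa_j$.

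For a jump, the error matrix is the sum of $M^tL(I-\sigma_iL^2)$ over $t_i<t<t_{i+1}$. By \eqref{sigma}, an inactive block $l$ contributes at most $108\kappa_l\le108\delta^3\kappa_l^{1/4}$. Altogether $\eps_N\le CK\delta^2$. Lemma \ref{invariance} applies with $\delta=c\min(\eps,\sqrt{\eps/K})$.
\end{proof}

\section{Upper Bounds}\label{upper}

It remains to bound the sums of the $\kappa_j$ in terms of $n$.

\subsection{Reversible Chains}

Micchelli and Willoughby \cite{micchelli} proved the following. If $S$ is symmetric and entrywise nonnegative, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, then each product $\prod_{l\le k}(S-\lambda_lI)$ is entrywise nonnegative. By diagonal similarity this also holds for reversible $M$. As in Fill \cite{fill}, it reduces the chain to a pure birth chain.

\begin{lemma}\label{rev}
If $M$ is reversible with nonnegative eigenvalues, then $K_1\le3n$ and $\sum_{j:\,4^j\ge16n}\kappa_j^2\le Cn$.
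\end{lemma}
\begin{proof}
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues below $1$. The matrices $Q_k=\prod_{l\le k}(M-\lambda_lI)/(1-\lambda_l)$, $0\le k\le d$, are Markov. Put $\beta_k=1-\lambda_{k+1}$ for $k<d$, and $\beta_d=0$. Then $MQ_k=(1-\beta_k)Q_k+\beta_kQ_{k+1}$ for $k<d$, and $MQ_d=Q_d$. Hence $M^t=\E\,Q_{J_t}$, where $J_0=0$ and $J$ moves from $k$ to $k+1$ with probability $\beta_k$ and otherwise stays. In particular,
\[
F(t)\le\sum_k|\Pr(J_{t+1}=k)-\Pr(J_t=k)|.
\]
For $k<d$, the sequence $\beta_k\Pr(J_t=k)$ is the mass function of a shifted sum of independent geometric variables. It is log-concave, and so unimodal. For $k=d$, $\Pr(J_t=k)$ is monotone. Each $k$ therefore contributes at most $2$ to $\sum_tF(t)$, and $K_1\le\frac43\sum_tF(t)\le3n$.

For the second claim we use a Fisher information bound. Let $\Gamma$ be the Markov matrix of $J$, and start $J$ at a state $k$ with $\beta_k\le1/2$. All later $\beta_l$ are then at most $1/2$ as well. Multiply these probabilities by $\vartheta$, and differentiate at $\vartheta=1$. The derivative of the law of $J_t$ is $t\Gamma^{t-1}(\Gamma-I)e_k$, where $e_k$ is the point mass at $k$. The logarithmic derivative of the probability of a path is
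\[
U=\sum_{r<t}\frac{J_{r+1}-J_r-\beta_{J_r}}{1-\beta_{J_r}} .
\]
Its terms are martingale differences with conditional variance at most $2\beta_{J_r}$. Consequently
\[
t\|\Gamma^{t-1}(\Gamma-I)e_k\|\le\E_k|U|\le\sqrt{2\,\E_k[J_t-k]}.
\]
Now start at $0$ and average over the state at time $t$. Since $F(4t)\le F(2t-1)$,
\[
tF(4t)\le\sqrt{2\,\E[J_{2t}-J_t]}+2t\Pr(\beta_{J_t}>\tfrac12).
\]
The last event requires fewer than $n$ successes in $t$ trials, each with success probability above $1/2$. For $t\ge4n$, Hoeffding's inequality bounds its probability by $e^{-t/8}$. With $t=4^{j-1}$ this gives
\[
\kappa_j^2\le64\,\E[J_{2t}-J_t]+128t^2e^{-t/4}.
\]
The intervals $[t,2t]$ are disjoint and $J\le n$, so the sum is at most $Cn$.
\end{proof}

For any reversible $M$, Lemma \ref{rev} applies to $M^2$. Take the least $j_0$ with $4^{j_0}\ge16n$. Proposition \ref{second} with $K=Cn$, followed by Lemma \ref{power}, proves the upper bound in Theorem \ref{main}(a).

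\subsection{Lazy Chains}

Without reversibility, we charge the motion on each time scale to the decrease of a trace. For $\mu>0$, let $\vartheta=\mu/(1+\mu)$ and
\[
R_\mu=(I-\mu L)^{-1}=(1-\vartheta)\sum_{t\ge0}\vartheta^tM^t .
\]
This is a Markov matrix. Denote its diagonal entries by $r_k(\mu)$ and its trace by $D(\mu)\in[0,n]$. If $T_k^+$ is the return time to state $k$, the renewal equation gives $1/r_k(\mu)=\sum_{t\ge0}\vartheta^t\Pr_k(T_k^+>t)$. Hence each $r_k$ is nonincreasing.

\begin{lemma}\label{trace}
Let $M$ be any Markov matrix, $t\ge1$ and $\omega=F(t)$. For $\mu>0$,
\begin{equation}\label{slow}
F(4t)\le\frac2\mu\big[D(\mu)-D(2\mu)\big]+3\mu\omega^2 .
\end{equation}
For positive integers $\tau,T$ with $16\tau\le T\le t$,
\begin{equation}\label{fast}
F(4t)\le\frac{40\tau\omega}{T}\big[D(\tau)-D(16\tau)\big]
+\frac{T\omega^2}{2}+\frac{2}{\sqrt{t\tau}} .
\end{equation}
\end{lemma}
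\begin{proof}
(First inequality) With $T_k\ge0$ the hitting time of $k$, we have $(R_\mu)_{ki}=\E_i[\vartheta^{T_k}]\,r_k(\mu)$. The expectation lies in $[0,1]$ and is nondecreasing in $\mu$, so $(R_\mu-R_{2\mu})_{ki}\le r_k(\mu)-r_k(2\mu)$. The columns of $R_\mu-R_{2\mu}$ sum to zero, so its norm is at most $2[D(\mu)-D(2\mu)]$. Now multiply the identity
\[
L=\mu^{-1}(R_{2\mu}-R_\mu)-\mu L^2(R_\mu+2R_\mu R_{2\mu})
\]
by $M^{4t}$ and take norms.

(Second inequality) Let $X_r$ be the state of the chain at time $r$. Call $k$ \textit{fleeting} if the chain started at $k$ visits $k$ during $[\tau,T)$ with probability at most $1/2$. We first bound the time spent in fleeting states.

Put $\gamma_k(s)=\sum_{r<s}(M^r)_{kk}$. From any initial law, the expected number of visits to $k$ in $s$ consecutive times is at most $\gamma_k(s)$. Splitting the series for $R_s$ into groups of $s$ terms, and using $e^{-1}\le(s/(1+s))^s\le1/2$, gives
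\[
\gamma_k(s)/(es)\le r_k(s)\le2\gamma_k(s)/s .
\]
For fleeting $k$ we have $\gamma_k(T)\le\gamma_k(\tau)+\gamma_k(T)/2$, and so
\[
r_k(\tau)-r_k(16\tau)\ge\Big(\frac1{2e}-\frac18\Big)\frac{\gamma_k(T)}{\tau}
\ge\frac{\gamma_k(T)}{20\tau}.
\]
Covering $[0,t)$ by at most $2t/T$ intervals of length $T$ yields
\begin{equation}\label{fleet}
\frac1t\sum_{r<t}\Pr(X_r\text{ fleeting})\le\frac{40\tau}{T}\big[D(\tau)-D(16\tau)\big].
\end{equation}

Next, for $|f|\le\one$, let $u_s=(M^\top)^sf$ and $w_r=u_{4t-r+1}-u_{4t-r}$. Choose $f$ and $X_0$ so that $w_0(X_0)=F(4t)$. For $r<t$ we then have $\E\,w_r(X_r)=F(4t)$ and $|w_r|\le\omega\one$. The martingale $Z_r=u_{4t-r}(X_r)$ is bounded by $1$, so its expected squared increments sum to at most $1$. For $s\ge2t$, the second differences of $u_s$ are bounded by $\omega^2$. Thus, if $X_r=X_{r+\ell}=k$ with $r<t$ and $\ell<T$,
\begin{equation}\label{return}
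|Z_{r+\ell}-Z_r|\ge\ell\big(|w_r(k)|-T\omega^2/2\big).
\end{equation}

The H\'ajek--R\'enyi inequality for martingales \cite{chow} states that, if $S_0=0$, $a>0$ and $b_\ell>0$ is nondecreasing, then
\[
\Pr\Big(\max_\ell\frac{|S_\ell|}{b_\ell}\ge a\Big)
\le\sum_\ell\frac{\E(S_\ell-S_{\ell-1})^2}{a^2b_\ell^2}.
\]
Apply it, conditionally on $X_r=k$, to $S_\ell=Z_{r+\ell}-Z_r$ with $b_\ell=\max(\ell,\tau)$. If $k$ is not fleeting, \eqref{return} gives $|w_r(k)|\le T\omega^2/2+\sqrt{2q_r(k)}$, where
\[
q_r(k)=\sum_{\ell=1}^{T-1}b_\ell^{-2}\,
\E\big[(Z_{r+\ell}-Z_{r+\ell-1})^2\mid X_r=k\big].
\]
Moreover $\sum_{r<t}\E\,q_r(X_r)\le\sum_\ell b_\ell^{-2}\le2/\tau$. Average the identity $F(4t)=\E\,w_r(X_r)$ over $r<t$. Using \eqref{fleet} for fleeting states and Cauchy--Schwarz for the others gives \eqref{fast}.
\end{proof}

\begin{lemma}\label{length}
If $A\ge1$ and $tF(t)^2\le A$ for all $t\ge1$, then $M$ is convergent and $K_1\le CAn$.
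\end{lemma}
\begin{proof}
Since $F(t)\to0$, the only eigenvalue of modulus one is $1$. It is semisimple because the powers of $M$ are bounded, so $M$ is convergent. Fix $j$ and let $t=4^j$.

If $\kappa_j<2^{22}A$, apply \eqref{slow} with $\mu_j=2^{-26}t/A$ to get
\[
\kappa_{j+1}\le\tfrac34\kappa_j+2^{29}A\big[D(\mu_j)-D(2\mu_j)\big].
\]
The intervals $[\mu_j,2\mu_j]$ are disjoint, so these brackets sum to at most $n$.

If $\kappa_j\ge2^{22}A$, let $T=\lfloor t/(8\kappa_j)\rfloor$ and choose $\tau=16^b$, with $b$ an integer, so that
\begin{equation}\label{tau}
2^{10}At/\kappa_j^2\le\tau<2^{14}At/\kappa_j^2 .
\end{equation}
The hypothesis $\kappa_j^2\le At$ ensures that $b\ge0$ and $T\ge t/(16\kappa_j)$. Hence $\tau/T\le2^{18}A/\kappa_j\le1/16$. With $d_b=D(16^b)-D(16^{b+1})$, inequality \eqref{fast} gives
\[
\kappa_{j+1}\le\tfrac12\kappa_j+2^{26}Ad_b .
\]
Call such a $j$ exceptional if $\kappa_{j+1}>\frac34\kappa_j$, which forces $\kappa_j\le2^{28}Ad_b$. By \eqref{tau}, the ratios $\kappa_j/2^j$ with a common $b$ agree within a factor of $4$. The exceptional $\kappa_j$ with this $b$ therefore sum to at most $8$ times the last of them, hence to at most $2^{31}Ad_b$. We also have $\sum_bd_b\le n$ and $\kappa_{j+1}\le4\kappa_j$.

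Summing over all $j$ gives $K_1\le2+\frac34K_1+CAn$. Since $K_1$ is finite, the claim follows.
\end{proof}

A lazy matrix has the form $(I+M')/2$ with $M'$ Markov. The binomial expansion gives the standard bound $F(t)\le2^{-t}\binom{t}{\lfloor t/2\rfloor}\le t^{-1/2}$. Lemma \ref{length} with $A=1$ and Proposition \ref{first} now prove the upper bound in Theorem \ref{main}(b).

\subsection{Arbitrary Chains}

An aperiodic chain can behave periodically for a very long time. We need one power of $M$ that removes all such behavior. It is found from the cycles of a random map, a device used in Wilson's algorithm \cite{wilson}. We also use the theorem of Dmitriev and Dynkin \cite{dmitriev} that every eigenvalue $\lambda$ of a Markov matrix of order $n\ge2$ satisfies $|\operatorname{Im}\lambda|\le\cot(\pi/n)(1-\re\lambda)$.

\begin{lemma}\label{period}
For every Markov matrix $M$ of order $n\ge2$, there is a $p\le\Lambda(n)$ such that $Q=M^p$ satisfies $\|Q^t(Q-I)\|\le Cn^{16}/t$ for all $t\ge1$.
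\end{lemma}
\begin{proof}
(Choice of $p$) Draw a successor $\Phi(i)$ independently for each state $i$, according to column $i$ of $M$. Up to its first repetition, the orbit of $i$ under $\Phi$ has the law of the chain started at $i$. Write this repetition as $\Phi^a(i)=\Phi^{a+\ell}(i)=k$, with $a+\ell\le n$. For each $i$ there are fewer than $n^3$ possible triples $(a,\ell,k)$. By a union bound, some realization of $\Phi$ gives every $i$ a triple of probability at least $n^{-4}$.

Fix this realization, and let $p$ be the least common multiple of its cycle lengths. The cycles are disjoint, so $p\le\Lambda(n)$. For each $i$, its triple satisfies $\ell\mid p$ and
\begin{equation}\label{overlap}
(M^a)_{ki}\ge n^{-4},\qquad (M^{a+\ell})_{ki}\ge n^{-4}.
\end{equation}

(Spectrum) Let $M^\top u=\lambda u$, with $|u|\le\one$ and $u_i=1$, and put $\eta=1-|\lambda|$. For $s\le n$,
\[
\sum_l(M^s)_{li}|u_l-\lambda^s|^2\le1-|\lambda|^{2s}\le2n\eta .
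\]
By \eqref{overlap}, both $\lambda^a$ and $\lambda^{a+\ell}$ are within $\sqrt{2n^5\eta}$ of $u_k$. Put $w=1-\lambda^\ell$. If $\eta\le n^{-7}/32$, then $|\lambda|^a\ge1/2$, and so $|w|\le1/n$. The Dmitriev--Dynkin theorem for $M^\ell$ gives $|w|\le n\re w$, whence
\[
2(1-|\lambda|^\ell)\ge1-|\lambda|^{2\ell}=2\re w-|w|^2\ge|w|/n .
\]
If $\eta>n^{-7}/32$, we simply use $|w|\le2$. In both cases $|1-\lambda^\ell|\le64n^7(1-|\lambda|^\ell)$. Multiplying by $\sum_{b<p/\ell}|\lambda|^{b\ell}$ shows that every eigenvalue $\mu$ of $Q$ satisfies
\begin{equation}\label{stolz}
|1-\mu|\le64n^7(1-|\mu|).
\end{equation}

(Resolvent) We use an estimate of the type found in \cite{davies,szehr}. Let $z\ne1$ lie on the unit circle, at distance $d$ from the spectrum $\mu_1,\dots,\mu_n$ of $Q$. By \eqref{stolz}, $|z-1|\le65n^7d$. With $R=1+d/n$, the function
\[
\zeta\mapsto(\zeta I-Q)^{-1}\prod_{l=1}^n\frac{R(\zeta-\mu_l)}{R^2-\bar\mu_l\zeta}
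\]
is analytic on $|\zeta|\le R$, and has norm at most $n/d$ on the boundary. Since $|R^2-\bar\mu_lz|\le|z-\mu_l|+R^2-1$, each scalar factor has modulus at least $(1+2/n)^{-1}$ at $z$. The maximum principle gives
\[
\|(zI-Q)^{-1}\|\le e^2n/d\le K/|z-1|,\qquad K=65e^2n^8 .
\]

(Powers) Move each $z$ radially inward by $|z-1|/(2K)$. By a Neumann series, no eigenvalue is crossed, and $\|(\zeta-1)(\zeta I-Q)^{-1}\|\le3K$ on the resulting contour. The singularity at $\zeta=1$ is removable. At argument $\phi\in[-\pi,\pi]$, the contour has $|\zeta|\le1-|\phi|/(\pi K)$ and $|d\zeta|\le2\,d\phi$. Cauchy's formula for $Q^t(Q-I)$ therefore bounds its norm by $6K^2/t$.
\end{proof}

Since also $\|Q^t(Q-I)\|\le2$, Lemma \ref{length} applies to $Q$ with $A=Cn^{16}$. Proposition \ref{first} and Lemma \ref{power} prove the upper bound in Theorem \ref{main}(c).

\section{Lower Bounds}\label{lower}

All chains in this section are doubly stochastic, $v$ is the uniform distribution, and there is one constraint $f^\top x\le g$. Adding isolated absorbing states cannot reduce the required size, because a certificate restricts to a certificate on the original face of $\Delta$. For parts (a) and (b) we may therefore assume that $n=4q$, and extend $f$ by zero. Ergodicity is arranged at the end.

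\subsection{A Markov Chain on the Facets}

Let $f^\top v=0$, $g=10^{-4}$ and $\eps\le g/2$. Any $\eps$-certificate $\cI$ contains a neighborhood of $v$ in $\Delta$. All its facets, including those inherited from $\Delta$, can thus be written as $h_a^\top x\le g$ with $h_a^\top v=0$. Call an eigenvector $y$ of $M$ \textit{normalized} if $f^\top y=1$ and $|y|\le6v$.

\begin{lemma}\label{walk}
Let $y_1,y_2$ be normalized eigenvectors, possibly complex or equal, whose eigenvalues $\lambda_1,\lambda_2$ have modulus $\rho\in(0,1)$. Let $y'$ be a real normalized eigenvector with eigenvalue $\rho^2$. Suppose that $\rho^T\ge1/8$ and $T|1-\lambda_l|^2\le\eps$ for $l=1,2$. Then $\cI$ has a sequence of facets $a_0,\dots,a_T$ such that, for $l=1,2$ and $t\le T$,
\begin{gather}
|h_{a_t}^\top y_l-\lambda_l^t|+|h_{a_t}^\top y'-\rho^{2t}|\le C\sqrt\eps,\label{track}\\
\sum_{t<T}|h_{a_{t+1}}^\top y_l-h_{a_t}^\top y_l|^2\le C\eps.\label{qv}
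\end{gather}
\end{lemma}
\begin{proof}
By polarity, any $h$ with $h^\top v=0$ and $h^\top x\le g$ on $\cI$ is a convex combination of the $h_a$. This applies to $f$ by safety, and to each $M^\top h_a$ by invariance. The coefficients define a Markov chain $A_t$ on the facets with
\[
\E\,h_{A_0}=f,\qquad \E[h_{A_{t+1}}\mid A_t]=M^\top h_{A_t}.
\]
For each normalized eigenpair $(\lambda,y)$ in the statement, $\lambda^{-t}h_{A_t}^\top y-1$ is then a martingale with mean zero.

Fix $(\lambda,y)=(\lambda_l,y_l)$, and write $z_a=h_a^\top y$ and $z_a'=h_a^\top y'$. For complex $\zeta$ with $1/16\le|\zeta|\le2$, consider
\[
x_\zeta=v+(g-\eps)|\zeta|^{-2}\big(2\re(\bar\zeta y)-y'\big).
\]
This point lies in $\Delta$, because $\one^\top y=\one^\top y'=0$ and $6g(32+256)<1$. It also satisfies
\[
f^\top M^tx_\zeta=(g-\eps)\big(1-|\zeta-\lambda^t|^2/|\zeta|^2\big)\le g-\eps .
\]
Hence $x_\zeta\in\cI$, and every facet obeys
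\[
2\re(\bar\zeta z_a)-z_a'\le|\zeta|^2+C\eps .
\]
Take $\zeta=\lambda^T+\sqrt\eps\,\xi$, with $|\xi|=1$ and $\xi$ aligned with $z_a-\lambda^T$. This gives
\begin{gather*}
2\sqrt\eps\,|z_a-\lambda^T|\le\psi_a+C\eps,\\
\psi_a:=z_a'-\rho^{2T}-2\re\big(\bar\lambda^T(z_a-\lambda^T)\big).
\end{gather*}
Since $\E\,\psi_{A_T}=0$, we obtain $\E|z_{A_T}-\lambda^T|\le C\sqrt\eps$. Since $\psi_a\ge-C\eps$, we also obtain $\E|\psi_{A_T}|\le C\eps$, and thus $\E|z'_{A_T}-\rho^{2T}|\le C\sqrt\eps$.

A real martingale $Z_0,\dots,Z_T$ satisfies the weak-type inequalities of Doob and Burkholder \cite{burkholder}:
\begin{align*}
\Pr(\max\nolimits_t|Z_t|>b)&\le\E|Z_T|/b,\\
\Pr\big(\textstyle\sum_t(Z_{t+1}-Z_t)^2>b^2\big)&\le3\,\E|Z_T|/b.
\end{align*}
Apply them to the real and imaginary parts of our three martingales, with $b$ a large constant multiple of $\sqrt\eps$. With positive probability, \eqref{track} holds and $\sum_t|z_{A_{t+1}}-\lambda z_{A_t}|^2\le C\eps$ for both values of $l$. On such a path $|z_{A_t}|\le C$, so $T|1-\lambda|^2\le\eps$ yields \eqref{qv}.
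\end{proof}

Small increments can only be realized with many distinct facets.

\begin{lemma}\label{gaps}
If a finite real sequence takes at most $N$ values, and its largest and smallest terms differ by $d$, then its squared increments sum to at least $d^2/N$.
\end{lemma}
\begin{proof}
Each gap between neighboring values is crossed by some increment. The square of an increment is at least the sum of the squares of the gaps it crosses. The gaps add up to $d$, so Cauchy--Schwarz applies.
\end{proof}

\subsection{Reversible Chains}

We use $q$ components with separated time scales, and show that they cannot share inequalities. Let $W(\rho)$ be the chain on pairs of signs $(\chi_1,\chi_2)$ in which each sign flips independently with probability $(1-\rho)/2$. Regarded as vectors, $\chi_1$ and $\chi_1\chi_2$ are eigenvectors with eigenvalues $\rho$ and $\rho^2$.

Let $M$ be the direct sum of the $W(\rho_b)$, $1\le b\le q$, where $\rho_b=e^{-\alpha_b}$ and $\alpha_b=100^{-b}\eps$. This matrix is symmetric and lazy. Set $f=(\chi_1+\chi_1\chi_2)/2$ on each component. Write $v_b$ for the uniform distribution on component $b$, and put
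\begin{gather*}
y^{(b)}=2\chi_1v_b,\qquad y'^{(b)}=2\chi_1\chi_2v_b,\\
x^{(b)}=v_b+6g\big(y^{(b)}-y'^{(b)}\big)\in\Delta .
\end{gather*}

Let $\cI=\Delta\cap\mathcal{P}(H,h)$ be an $\eps$-certificate, with $\eps\le c$. Its restriction to component $b$ is an $\eps$-certificate for $W(\rho_b)$. Apply Lemma \ref{walk} there with $y_1=y_2=y^{(b)}$, $y'=y'^{(b)}$ and $T=\lfloor2/\alpha_b\rfloor$. On the time interval where $\rho_b^t\in[1/3,2/3]$, inequality \eqref{track} gives
\[
h_{a_t}^\top x^{(b)}\ge6g\big(\tfrac29-C\sqrt\eps\big)>g .
\]
On the same interval, $h_{a_t}^\top y^{(b)}$ changes by at least $1/4$. By \eqref{qv} and Lemma \ref{gaps}, the point $x^{(b)}$ violates at least $c/\eps$ distinct facets of the restriction. It therefore violates at least $c/\eps$ rows of $Hx\le h$.

Let $\varphi(s)=e^{-s}-e^{-2s}\le\min(\frac14,s,e^{-s})$. If $b<b'$, then at each time either $\alpha_bt\ge4$ or $\alpha_{b'}t\le0.04$. Hence
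\[
f^\top M^t\,\frac{x^{(b)}+x^{(b')}}2
=3g\big[\varphi(\alpha_bt)+\varphi(\alpha_{b'}t)\big]\le0.87g .
\]
The midpoint lies in $\cI$, so no row is violated by both points. Thus $H$ has at least $cq/\eps$ rows, as claimed in part (a).

\subsection{Lazy Chains}

A nonreversible chain can make the distribution circle order $n$ times before it mixes. A certificate must follow each turn separately. For $q<40$ the previous example suffices, so let $q\ge40$.

Take the product of $W(\rho)$ with the chain on $\mathbb{Z}_q$ that advances one position with probability $\beta$ and otherwise stays. Here $\rho$ is defined by
\[
\lambda=1-\beta+\beta e^{2\pi\mathrm{i}/q}=\rho e^{\mathrm{i}\vartheta},\qquad\rho=e^{-\alpha}.
\]
Let $\chi_0(k)=e^{-2\pi\mathrm{i}k/q}$ and $f=(\re\chi_0+\chi_1+\chi_1\chi_2)/3$. The vectors $y_1=6\chi_0v$, $y_2=3\chi_1v$ and $y'=3\chi_1\chi_2v$ are normalized eigenvectors, with eigenvalues $\lambda$, $\rho$ and $\rho^2$.

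Put $T=\lfloor2/\alpha\rfloor$. As $\beta\to0$, we have $T|1-\lambda|^2\to0$ and $\vartheta/\alpha\to\cot(\pi/q)\in(q/4,q/\pi)$. For small enough $\beta$, the chain is lazy, Lemma \ref{walk} applies, and the $R=\lfloor q/20\rfloor$ windows
\[
\{t\mid 2\pi r\le\vartheta t\le2\pi r+\pi\},\qquad0\le r<R,
\]
lie in $[0,T]$. Within each window, $\re\lambda^t$ falls from above $1/10$ to below $-1/10$. For $t<t'$ in different windows,
\[
\rho^t-\rho^{t'}\ge e^{-2}\alpha\pi/\vartheta>e^{-2}\pi^2/q>1/q .
\]

Suppose that $\eps\le c/n^2$. By \eqref{track} for $y_2$, different windows use disjoint sets of facets. By \eqref{track} for $y_1$, the value $\re(h_{a_t}^\top y_1)$ changes by at least $1/10$ in each window. If window $r$ uses $N_r$ facets, then \eqref{qv} and Lemma \ref{gaps} give
\[
C\eps\ge\sum_{r<R}\frac1{100N_r}\ge\frac{R^2}{100\sum_rN_r}.
\]
So there are at least $cn^2/\eps$ facets. At most $n$ of them come from $\Delta$, which gives the bound in part (b).

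\subsection{Arbitrary Chains and Ergodicity}

Let $M$ be a permutation of order $\Lambda(n)$, with $r<n$ cycles. Let $f$ be the indicator of a set containing one state from each cycle, and take $g=1-1/(4n)$. For $0\le s<\Lambda(n)$, put $x^{(s)}=M^{-s}f/r\in\Delta$. Then $f^\top M^tx^{(s)}$ equals $1$ if $t\equiv s\pmod{\Lambda(n)}$, and is at most $1-1/r$ otherwise. Each $x^{(s)}$ is unsafe, while the midpoint of any two is safe with margin $1/(4n)$. A certificate needs a different inequality to exclude each of them, which gives the bound in part (c).

In all three examples $f^\top v<g-\eps$. For small $\eta>0$, the matrix $M_\eta=(1-\eta)M+\eta v\one^\top$ is ergodic and belongs to the same class as $M$. Each $M_\eta^tx$ lies on the segment from $M^tx$ to $v$, so $\Oinf(M,\cX_\eps)\subseteq\Oinf(M_\eta,\cX_\eps)$.

Suppose that $M_\eta$ has an $\eps$-certificate of size at most $N$ along a sequence $\eta\to0$. Write its rows as $h^\top(x-v)\le1$ with $h^\top\one=0$. The rows are uniformly bounded, since all these certificates contain a fixed neighborhood of $v$. Pass to a convergent subsequence, and let $\cI\subseteq\Delta$ be defined by the limiting rows. Then $\Oinf(M,\cX_\eps)\subseteq\cI$. For $x\in\cI$ and $0<\gamma<1$, the point $v+\gamma(x-v)$ eventually lies in the certificates. Taking limits shows that $x\in\cX_0$ and $Mx\in\cI$. Hence $M$ has an $\eps$-certificate of size at most $N$.

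Each lower bound therefore persists for small $\eta$, and the proof of Theorem \ref{main} is complete.

\section{Example}

Consider a swarm on a $2\times2$ grid whose agents follow $W(\rho)$, with $\rho=e^{-\alpha}$ and $\alpha=10^{-6}$. The bin $(+,+)$ may hold at most $30\%$ of the swarm. The constraint row at time $t$ is
\[
GM^t=\tfrac14\big(\one+\rho^t(\chi_1+\chi_2)+\rho^{2t}\chi_1\chi_2\big)^\top .
\]
For each integer $s\ge0$ with $\rho^s\ge0.7$, the distribution
\[
x=\tfrac14\big(\one+0.2\rho^{-s}(\chi_1+\chi_2)-0.2\rho^{-2s}\chi_1\chi_2\big)
\]
is strictly positive, and $GM^tx=0.3-0.05(1-\rho^{t-s})^2$. Only the constraint at time $s$ is active at $x$, so it defines a facet. The maximal invariant set thus has more than $350{,}000$ facets.

Now apply Lemma \ref{invariance} with $B_i=M^{t_i}$. Take $600$ steps of length and weight $10^4$, followed by a jump to infinity. By \eqref{taylor}, step $i$ has $\eta_i\le\frac34\cdot10^{-4}e^{-i/100}$, and these errors sum to less than $0.0076$. The jump has error at most $\frac34e^{-6}<0.0019$. We obtain an exactly invariant set with $602$ inequalities. It enforces the $30\%$ bound, and contains every initial distribution whose trajectory stays at or below $29\%$.

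\section{Conclusion}

We have shown that a safety margin makes the size of an invariant polytope independent of the mixing rate. We have determined the worst-case size for reversible and lazy chains at small margins, and for arbitrary chains up to a polynomial factor. In particular, every reversible design considered in \cite{janak} has a small certificate, whether or not its convergence rate is optimized. A nonreversible design can be replaced by $(I+M)/2$ if agents may wait. This keeps the steady state and, by convexity, can only enlarge the maximal invariant set.

Our constants are large, and the exponent $34$ has not been optimized. The sharp order for margins outside the stated ranges, and the sharp dependence on the number of constraints, remain open.

\end{document}
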